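# Exactly Gaussian Pre-Activations at Finite Width: a Reality for tanh, a Myth for ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field analyses of initialization treat the pre-activations of a layer as independent Gaussian variables. At finite width, this is false for the usual initializations. Wolinski and Arbel designed new activation functions to restore Gaussianity, under an independence assumption that propagation does not preserve. We prove that both Gaussianity and independence can be obtained exactly, with the classical sigmoidal activation functions. For tanh, erf, arctan, softsign and a whole class of *totally positive* functions, we construct an initialization under which every layer is a vector of i.i.d. Gaussian variables, with the variance predicted by mean-field theory. This holds for normalized inputs, at every depth, for all non-increasing widths, and for all weight and bias variances, including those at the Edge of Chaos. The main ingredient is a factorization of the normal law: if $X$ is a centered Gaussian variable of any variance, then $\phi(X)$ times a suitable independent variable is Gaussian. For analytic $\phi$, we also show that the Mellin transform of $|\phi(X)|$ has only real zeros, and that these zeros give the law of the weights. Conversely, with ReLU, GELU or ELU, no law on the weight matrix preserves i.i.d. Gaussian pre-activations at constant width.

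## Notations and vocabulary

Vectors and matrices are written in bold. The letter $G$ denotes a $\mathcal N(0,1)$ variable, and $\mathcal N_n(v)$ is the law of $n$ independent $\mathcal N(0,v)$ variables. Whenever a product of random variables appears in an identity in law, its factors are independent. A finite or infinite matrix is *totally positive* (TP) if all its minors are nonnegative. We write $S(a_1,\dots,a_k)$ for the number of sign changes of a real sequence, after deleting its zeros.

## 1 Introduction

Consider a fully connected network with widths $n_0,\dots,n_L$, activation function $\phi$, and a deterministic input $\mathbf x$. Its pre-activations are
$$
\mathbf Z^1=\frac1{\sqrt{n_0}}\mathbf W^0\mathbf x+\mathbf B^0,\qquad 
\mathbf Z^{l+1}=\frac1{\sqrt{n_l}}\mathbf W^l\phi(\mathbf Z^l)+\mathbf B^l .
$$
The matrices $\mathbf W^l$ and the biases $\mathbf B^l\sim\mathcal N_{n_{l+1}}(\sigma_b^2)$ are mutually independent. In the standard setting, the weights are centered with variance $\sigma_w^2$.

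**The Gaussian hypothesis.** The Edge of Chaos (EOC) theory (Poole et al., 2016; Schoenholz et al., 2017) starts from the premise that
$$
\mathbf Z^l\sim\mathcal N_{n_l}(v_l),\qquad v_{l+1}=\mathcal V(v_l):=\sigma_w^2\,\mathbb E\,\phi(\sqrt{v_l}\,G)^2+\sigma_b^2 . \tag{1}
$$
With i.i.d. Gaussian weights, this already fails in the second layer. The squares of two of its neurons have covariance $\sigma_w^4\operatorname{Var}(\phi(Z^1_1)^2)/n_1$, which is positive unless $|\phi|$ is constant (see Vladimirova et al., 2021, on this dependence).

**Approximate and exact laws at finite width.** At fixed depth and with Gaussian weights, a fixed number of neurons is within $O(1/n)$ of a Gaussian vector in total variation, where $n$ is the width. This rate is optimal in general (Favaro et al., 2025; Celli and Peccati, 2025). Celli (2026) gives bounds for general i.i.d. weights, and Nica and Ortmann (2026) reach $O(1/n^2)$ by adding a non-Gaussian correction to the limit. Orthogonal weights (Saxe et al., 2014) also produce corrections of order $1/n$ (Guillen and Gerken, 2026). Exact laws are known for linear and ReLU networks (Noci et al., 2021; Zavatone-Veth and Pehlevan, 2021), and they are not Gaussian.

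**Enforcing the hypothesis.** Wolinski and Arbel (2025) asked whether a finite network can be designed so that its pre-activations are Gaussian. Assuming that they stay independent, they reduced the question to a scalar equation, which we write for a general variance $v$:
$$
D\,\phi(\sqrt v\,G)\sim\mathcal N(0,1). \tag{2}
$$
They took the weight $D$ to be symmetric Weibull and approximated the corresponding $\phi$ numerically. They point out two limitations: the independence assumption fails, and the method does not apply to the activation functions in common use.

**Factorizations of the normal law.** For a given $\phi$, Equation (2) asks whether $\phi(\sqrt vG)$ is a multiplicative factor of the normal law. Known factors include beta laws and the powers $|G|^\alpha$, $0<\alpha<1$ (Shanbhag and Sreehari, 1977). Related factorizations appear in Bertoin and Yor (2001) and Salazar (2026). These results rely on gamma-type formulas for the moments, which are not available for $\tanh(\sqrt vG)$.

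**Motivation.** We want (1) to be an identity for the networks that mean-field theory actually studies, and tanh networks above all. We therefore keep $\phi$ and look for the law of the weight matrix.

**Contributions.**

- We solve (2) for every $v>0$ and every *totally positive* activation function (Theorem 1). This class contains tanh, erf, arctan, arsinh, softsign and $x/\sqrt{1+x^2}$.
- For analytic members of the class, we prove that the Mellin transform of $|\phi(\sqrt vG)|$ has only real zeros, and we express $D$ in terms of them (Theorem 2).
- We deduce an initialization for which (1) holds exactly, for any depth, any non-increasing widths and any $(\sigma_w,\sigma_b)$ (Theorem 3). With nonzero biases, the Gaussian law also attracts inputs of any other norm, at a rate independent of the width (Proposition 6).
- We show that the condition on the widths is necessary, and that rectifiers admit no such initialization at constant width, however the weights of a layer depend on each other (Proposition 2).

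To our knowledge, no exactly Gaussian initialization of a deep finite tanh network was known.

**Summary of the paper.** Section 2 studies one layer and relates it to Equation (2). Section 3 solves that equation. Section 4 applies the solution to deep networks, and Section 5 discusses its scope. The remaining proofs are in the appendices.

## 2 Propagating Gaussian pre-activations through one layer

Let $\mathbf Z\sim\mathcal N_n(v)$, let $\mathbf M$ be a random $n'\times n$ matrix, and let $\mathbf B\sim\mathcal N_{n'}(\sigma_b^2)$, all independent. The matrix $\mathbf M$ stands for $\mathbf W/\sqrt n$. Dividing characteristic functions shows that $\mathbf M\phi(\mathbf Z)+\mathbf B\sim\mathcal N_{n'}(\tau+\sigma_b^2)$ if and only if
$$
\mathbf M\phi(\mathbf Z)\sim\mathcal N_{n'}(\tau). \tag{3}
$$
We take $\tau>0$, since otherwise the layer only outputs its bias.

### 2.1 Keeping the neurons independent

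**Proposition 1.** *Let $D_1,\dots,D_n$ solve (2) and let $\mathbf O$ be an $n'\times n$ matrix with $\mathbf O\mathbf O^\top=\mathbf I$, possibly random. If $\mathbf O,D_1,\dots,D_n,\mathbf Z$ are independent, then $\mathbf M=\sqrt\tau\,\mathbf O\operatorname{diag}(D_1,\dots,D_n)$ satisfies (3).*

*Proof.* The variables $D_j\phi(Z_j)$ are independent and $\mathcal N(0,1)$, and every value of $\mathbf O$ maps $\mathcal N_n(1)$ to $\mathcal N_{n'}(1)$. ∎

Products of a diagonal and an orthogonal matrix are used, in the opposite order, for orthogonal random features (Yu et al., 2016). Here the difficulty lies in the existence of $D$.

### 2.2 What any solution must satisfy

**Proposition 2.** *Let $\phi$ be continuous, and suppose that (3) holds for some law of $\mathbf M$.*

1. *If $|\phi(x)|\le C|x|$ near $0$, then $n'\le n$.*
2. *If $\phi(x)/x\to\kappa>0$ as $x\to+\infty$, then*
$$\frac{n'}{n}\le\frac{\mathbb E\,\phi(\sqrt vG)^2}{\kappa^2v}.$$
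3. *Suppose that $\phi$ is odd and strictly increasing, that $|\phi(x)|\le C|x|$ near $0$, and that the columns of $\mathbf M$ are independent. Then $\mathbf M=\sqrt\tau\,\mathbf O\operatorname{diag}(D_1,\dots,D_n)$, where $\mathbf O$ is deterministic, $\mathbf O\mathbf O^\top=\mathbf I$, and $D_j$ solves (2) whenever column $j$ of $\mathbf O$ is nonzero.*

Appendix A contains the proof. We retain three constraints.

> **Constraint 1.** With tanh and similar functions, the widths cannot increase after the first layer.

> **Constraint 2.** With ReLU, the width must be at least halved at each layer. Constant width is also impossible for leaky ReLU, GELU, SiLU and the standard ELU, for which $\kappa=1$ and $\mathbb E\,\phi(\sqrt vG)^2<v$.

> **Constraint 3.** If distinct neurons have independent outgoing weights, then solving (2) is necessary for tanh and similar functions.

## 3 Factorizing the Gaussian distribution

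**Summary.** This section proves the following statement, for the class of functions defined in Section 3.1.

**Theorem 1.** *Let $\phi$ be a totally positive activation function and let $v>0$. There is a unique symmetric law $\mathrm P_{\phi,v}$ such that $D\sim\mathrm P_{\phi,v}$ satisfies $D\,\phi(\sqrt vG)\sim\mathcal N(0,1)$.*

The proof has three steps.

1. We replace the Gaussian density by $(1-x^2/r^2)^m$, and bound the sign changes in the Taylor coefficients of the density of the activation (Section 3.2).
2. We show that this bound, together with the zero of order $m$ at the edge of the support, factorizes the Mellin transform (Section 3.3).
3. We read off the missing factor and let $m\to\infty$ (Section 3.4).

### 3.1 Which activation functions?

Call $\phi$ *admissible* if it is odd and its restriction to $[0,\infty)$ is real analytic with positive derivative. At $0$, we only require that $\phi$ agree with a convergent power series on some interval $[0,\varepsilon)$. Let $g:[0,\phi(\infty))\to[0,\infty)$ be the inverse of this restriction, and define a lower triangular matrix $A(g)$ by
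$$
g(y)^j=\sum_{k\ge1}A_{k,j}(g)\,y^k,\qquad j\ge1 .
$$

**Definition 1.** An admissible $\phi$ is *totally positive* if the matrix formed by the odd-indexed columns of $A(g)$ is TP.

This property can be checked on $\phi'$. Let $\mathcal P$ be the set of series
$$
P(t)=Ce^{\gamma t}\prod_i\frac{1+\alpha_it}{1-\beta_it},\qquad C>0,\quad \gamma,\alpha_i,\beta_i\ge0,\quad \sum_i(\alpha_i+\beta_i)<\infty .
$$

**Proposition 3.** *Let $\phi$ be admissible, $P\in\mathcal P$ and $d\in\{1,2\}$. If, for small $x>0$,*
$$
1/\phi'(x)=P(x^d)\qquad\text{or}\qquad 1/\phi'(x)=P(\phi(x)^d),
$$
*then $\phi$ is totally positive. Total positivity is preserved by $\phi\mapsto a\phi(b\,\cdot)$ for $a,b>0$. If $\phi_1,\phi_2$ are totally positive and $\phi_1$ is analytic on $\mathbb R$, then $\phi_2\circ\phi_1$ is totally positive.*

We prove this in Appendix B. For $d=1$, the underlying matrix statements are known in enumerative combinatorics (Pétréolle and Sokal, 2021; Zhu, 2021; Chen et al., 2025).

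Since $\cosh x=\prod_{i\ge1}\big(1+4x^2/((2i-1)^2\pi^2)\big)$, all the following functions are totally positive.

| $\phi(x)$ | Reason (for $x>0$) |
|---|---|
| $\tanh x$ | $1/\phi'=1/(1-\phi^2)$ |
| $\operatorname{erf}x$ | $1/\phi'=\frac{\sqrt\pi}{2}e^{x^2}$ |
| $\arctan x$ | $1/\phi'=1+x^2$ |
| $\arctan(\sinh x)$ | $1/\phi'=\cosh x$ |
| $\operatorname{arsinh}x$ | $1/\phi'=\cosh\phi$ |
| $x/\sqrt{1+x^2}$ | $\phi=\tanh\circ\operatorname{arsinh}$ |
| $x/(1+\lvert x\rvert)$ | $1/\phi'=(1+x)^2$ |
| $\operatorname{sgn}(x)\log(1+\lvert x\rvert)$ | $1/\phi'=1+x$ |

In Sections 3.2 to 3.4, $\phi$ is totally positive.

### 3.2 Counting sign changes

Fix an integer $m\ge1$ and a real $r>0$. Let $U$ have density proportional to $(1-u^2)^m$ on $[0,1]$. This is the law of the absolute value of one coordinate of a uniform point on the unit sphere of $\mathbb R^{2m+3}$. Writing $\chi_{2m+3}$ for the norm of a standard Gaussian vector in that space, we have
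$$
|G|\overset d=\chi_{2m+3}\,U,\qquad \mathbb E\,U^s=\prod_{i=0}^m\frac{2i+1}{s+2i+1}. \tag{4}
$$
Set $y_0=\phi(r)$ and $V=\phi(rU)/y_0$.

**Lemma 1.** *The density of $V$ on $[0,1]$ is a power series $f(t)=\sum_{k\ge1}c_kt^{k-1}$, with radius of convergence greater than $1$ and $c_1>0$. Moreover,*
$$
S(c_1,\dots,c_k)\le\min\big(m,\lfloor (k-1)/2\rfloor\big)\quad\text{for all }k, \tag{5}
$$
$$
\sum_{k\ge1}c_k\,Q(k)=0\quad\text{for every polynomial }Q\text{ of degree less than }m. \tag{6}
$$

*Proof.* The Taylor coefficients of $g$ form the first column of $A(g)$, so they are nonnegative. By Pringsheim's theorem, the radius of convergence, if finite, is a singular point of the series. As $g$ is analytic on $[0,\phi(\infty))$, this radius is at least $\phi(\infty)>y_0$.

For $0\le x\le r$, we have $\mathbb P(rU\le x)=\sum_{j=0}^mb_jx^{2j+1}$ for real numbers $b_j$ with $b_0>0$. Hence $\mathbb P(V\le t)=\sum_jb_j\,g(y_0t)^{2j+1}$, and
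$$
c_k=k\,y_0^k\sum_{j=0}^mA_{k,2j+1}(g)\,b_j .
$$
In particular $c_1>0$.

Let $J=\min(m,\lfloor(k-1)/2\rfloor)$. By triangularity, $(c_1,\dots,c_k)$ is the image of $(b_0,\dots,b_J)$ under a TP matrix. Such a matrix cannot increase the number of sign changes (Schoenberg's variation-diminishing theorem; see Karlin, 1968, Chapter 5). This gives (5).

Finally, $f(t)$ is proportional to $\big(1-g(y_0t)^2/r^2\big)^mg'(y_0t)$, which vanishes to order $m$ at $t=1$. Applying $(t\,\mathrm d/\mathrm dt)^i$ to $tf(t)$ at $t=1$, for $0\le i<m$, gives (6). ∎

### 3.3 Obtaining the Mellin transform of the activations

We now multiply the sequence $(c_k)$ by a polynomial vanishing at its sign changes. This is a discrete version of a device used for bell-shaped functions by Hirschman (1950) and by Kwaśnicki and Simon (2022).

**Lemma 2.** *There are integers $k_1<\dots<k_m$ with $k_i\ge2i+1$ and $c_{k_i}\ne0$, such that the numbers $d_k:=c_k\prod_{i=1}^m(k_i-k)$ are nonnegative and $d_1>0$. For $\operatorname{Re}s>-1$,*
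$$
\mathbb E\,V^s=\frac{H(s)}{\prod_{i=1}^m(s+k_i)},\qquad H(s):=\sum_{k\ge1}\frac{d_k}{s+k}. \tag{7}
$$

*Proof.* By (5), the sequence $(c_k)$ has $p\le m$ sign changes. For $1\le i\le p$, let $k_i$ be the least $k$ such that $S(c_1,\dots,c_k)=i$. Then $c_{k_i}\neq0$, and (5) gives $k_i\ge2i+1$.

Let $\Pi(t)=\prod_{i=1}^p(k_i-t)$. By construction, $c_k\Pi(k)\ge0$ for all $k$, and $c_1\Pi(1)>0$. Thus $\sum_kc_k\Pi(k)>0$, and (6) forces $p=m$.

The $c_k$ decay geometrically, so termwise integration gives $\mathbb E\,V^s=\sum_kc_k/(s+k)$. For fixed $s$, the function $k\mapsto(\Pi(-s)-\Pi(k))/(s+k)$ is a polynomial of degree less than $m$. By (6),
$$
\Pi(-s)\sum_k\frac{c_k}{s+k}=\sum_k\frac{c_k\Pi(k)}{s+k},
$$
which is (7). ∎

### 3.4 Obtaining the distribution of the weights

Completely monotone functions on $(0,\infty)$ are stable under sums, products and pointwise limits. By Bernstein's theorem, those tending to $1$ at $0$ are exactly the functions $s\mapsto\mathbb E\,T^s$, where $T$ takes values in $(0,1]$.

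**Lemma 3.** *Let $d_k\ge0$, with $d_1>0$ and $\sum_kd_k/k<\infty$, and let $H(s)=\sum_kd_k/(s+k)$. Then $1/((s+1)H(s))$ is completely monotone.*

*Proof.* By truncation, we may assume that the sum is finite. With $\bar d=\sum_kd_k$,
$$
(s+1)H(s)=\bar d\,(1-h(s)),\qquad h(s)=\sum_k\frac{d_k}{\bar d}\,\frac{k-1}{s+k}.
$$
The function $h$ is completely monotone with values in $[0,1)$. Hence $1/(1-h)=\sum_{j\ge0}h^j$ is completely monotone. ∎

**Proposition 4.** *There is a random variable $T\in(0,1]$ such that $U\overset d=T\,\phi(rU)/\phi(r)$.*

*Proof.* By (4) and (7), for some constant $C>0$,
$$
\frac{\mathbb E\,U^s}{\mathbb E\,V^s}=\frac{C}{(s+1)H(s)}\prod_{i=1}^m\Big(1+\frac{k_i-(2i+1)}{s+2i+1}\Big).
$$
Every factor is completely monotone, by Lemma 3 and because $k_i\ge2i+1$. The quotient tends to $1$ at $0$, so it equals $\mathbb E\,T^s$ for some $T\in(0,1]$. The bounded variables $U$ and $TV$ then have the same moments, hence the same law. ∎

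*Proof of Theorem 1.* Take $r=r_m:=\sqrt{2mv}$ and $X_m:=r_mU$. The density of $X_m$ is proportional to $(1-x^2/(2mv))_+^m$. This function is bounded by $e^{-x^2/(2v)}$ and converges to it. Therefore $Y_m:=\phi(X_m)$ converges in law to $Y:=|\phi(\sqrt vG)|$, which is almost surely positive.

By (4) and Proposition 4,
$$
|G|\overset d=R_mY_m,\qquad R_m:=\chi_{2m+3}\,T_m/\phi(r_m).
$$
Choose $y>0$ such that $\mathbb P(Y_m>y)\ge1/2$ for all large $m$. Independence gives $\mathbb P(R_m>t)\le2\,\mathbb P(|G|>ty)$, so $(R_m)$ is tight. Any subsequential limit $R$ satisfies $|G|\overset d=RY$. Multiplying $R$ by an independent uniform sign gives a symmetric solution of (2).

For uniqueness, any solution is almost surely nonzero and satisfies, for real $u$,
$$
\mathbb E|D|^{iu}\;\mathbb E\,Y^{iu}=\mathbb E|G|^{iu}=\pi^{-1/2}\,2^{iu/2}\,\Gamma\big(\tfrac{1+iu}2\big)\ne0 . \tag{8}
$$
This determines the characteristic function of $\log|D|$. ∎

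### 3.5 Description of the solution and borderline cases

**Theorem 2.** *Let $\phi$ be totally positive, nonlinear and analytic on $\mathbb R$, and let $v>0$. The function*
$$
\Xi(s):=\frac{\mathbb E|\phi(\sqrt vG)|^s}{\mathbb E|G|^s},\qquad \operatorname{Re}s>-1,
$$
*extends to an entire function with only real zeros. More precisely, there are $a\in\mathbb R$ and an infinite sequence $1<\rho_1\le\rho_2\le\cdots$ with $\sum_k\rho_k^{-2}<\infty$, such that*
$$
\Xi(s)=e^{-as}\prod_{k\ge1}\Big(1+\frac s{\rho_k}\Big)e^{-s/\rho_k}.
$$
*If $D\sim\mathrm P_{\phi,v}$ and $\xi_1,\xi_2,\dots$ are independent standard exponential variables, then*
$$
|D|\overset d=\exp\Big(a+\sum_{k\ge1}\frac{1-\xi_k}{\rho_k}\Big). \tag{9}
$$
*The density of $|D|$ is the absolutely convergent integral $\frac1{2\pi}\int_{\mathbb R}t^{-1-iu}\,\Xi(iu)^{-1}\mathrm du$, and it tends to $0$ as $t\to0$.*

Appendix C contains the proof.

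**Remark 1.** The Weibull laws used by Wolinski and Arbel (2025) also have the form (9), with $\rho_k=\theta k$. For tanh, this arithmetic progression is replaced by the zeros of $\Xi$. The vanishing of the density at $0$ agrees with their Constraint 2.

**Remark 2.** For $\phi=\operatorname{erf}$ and $v=1/2$, the activation is uniform on $(-1,1)$. Then $\rho_k=2k+1$, and we recover the classical solution $|D|=\chi_3$.

The next proposition delimits Theorem 1 on both sides. Monotonicity is not necessary for (2), and a sigmoidal shape is not sufficient.

**Proposition 5.** *For $\phi=\sin$, Equation (2) has a solution for every $v\ge1$. For the hard tanh $\phi(x)=\max(-1,\min(x,1))$, there are arbitrarily small $v>0$ for which it has none.*

Appendix D contains the proof.

## 4 Imposing Gaussian pre-activations at every depth

### 4.1 Exact propagation

Let $\phi$ be totally positive. Fix $\sigma_w>0$, $\sigma_b\ge0$, an input dimension $n_0$, and widths $n_1\ge\dots\ge n_L\ge1$. Fix $v_1>0$ and set $v_{l+1}=\mathcal V(v_l)$.

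Draw $\mathbf W^0$ with i.i.d. $\mathcal N(0,\sigma_w^2)$ entries. For $l\ge1$, set
$$
\mathbf W^l=\sigma_w\sqrt{n_l\,\mathbb E\,\phi(\sqrt{v_l}G)^2}\;\;\mathbf O^l\operatorname{diag}(D^l_1,\dots,D^l_{n_l}). \tag{10}
$$
Here $\mathbf O^l$ consists of the first $n_{l+1}$ rows of a uniformly distributed $n_l\times n_l$ orthogonal matrix, the $D^l_j$ have law $\mathrm P_{\phi,v_l}$, and all these variables are independent.

**Theorem 3.** *Under (10), each $\mathbf W^l$ has full rank almost surely. Its entries are identically distributed, centered and uncorrelated, with variance $\sigma_w^2$. For every input such that $\sigma_w^2\|\mathbf x\|^2/n_0+\sigma_b^2=v_1$,*
$$
\mathbf Z^l\sim\mathcal N_{n_l}(v_l)\qquad\text{for all }1\le l\le L .
$$

*Proof.* Equation (2) gives $D^l_j\ne0$ almost surely and $\mathbb E(D_j^l)^2=1/\mathbb E\,\phi(\sqrt{v_l}G)^2$. The entries of $\mathbf O^l$ are identically distributed, centered and uncorrelated, with variance $1/n_l$. The claims about the weights follow.

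The vector $\mathbf Z^1$ has law $\mathcal N_{n_1}(v_1)$. Suppose that $\mathbf Z^l\sim\mathcal N_{n_l}(v_l)$. By Theorem 1 and Proposition 1, the matrix $\mathbf W^l/\sqrt{n_l}$ satisfies (3) with $\tau=\sigma_w^2\,\mathbb E\,\phi(\sqrt{v_l}G)^2$. Adding $\mathbf B^l$ gives $\mathbf Z^{l+1}\sim\mathcal N_{n_{l+1}}(v_{l+1})$. ∎

**Remark 3.** At constant width, the singular values of $\partial\mathbf Z^{l+1}/\partial\mathbf Z^l$ are the i.i.d. variables $|D^l_j|\,\phi'(Z^l_j)$, times a constant. Their mean square is exactly $\sigma_w^2\,\mathbb E\,\phi'(\sqrt{v_l}G)^2$. This is the quantity that the EOC condition sets to $1$, and it has no finite-width correction.

**Remark 4.** By Proposition 5, the same construction works for $\phi=\sin$ when all $v_l\ge1$. The standard normal pre-activations sought by Sitzmann et al. (2020) for sinusoidal networks are therefore attainable at finite width.

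### 4.2 Stability of the Gaussian fixed point

Wolinski and Arbel (2025) stress that a preserved law should also be stable under propagation. The next result gives global stability, and covers inputs that are not normalized. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Proposition 6.** *Let $\sigma_b>0$, let $v_*$ be a fixed point of $\mathcal V$, and use (10) with $v_l=v_*$ in every layer. For an arbitrary input $\mathbf x$, set $q=(\sigma_w^2\|\mathbf x\|^2/n_0+\sigma_b^2)/v_*$. Then*
$$
\mathrm{KL}\big(\mathbf Z^l\,\|\,\mathcal N_{n_l}(v_*)\big)\le\frac{n_1}2\,(q-1-\log q)\Big(1-\frac{\sigma_b^2}{v_*}\Big)^{l-1}.
$$

*Proof.* For $l=1$ there is equality. Let $\eta=1-\sigma_b^2/v_*\in(0,1)$, and let $\mathbf Y=\mathbf W^l\phi(\mathbf Z^l)/\sqrt{\eta n_l}$. The Markov kernel taking $\mathbf Z^l$ to $\mathbf Y$ maps $\mathcal N_{n_l}(v_*)$ to $\mathcal N_{n_{l+1}}(v_*)$. By the data processing inequality, it does not increase the divergence.

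Next, $\mathbf Z^{l+1}=\sqrt\eta\,\mathbf Y+\mathbf B^l$, where $\mathbf B^l\sim\mathcal N_{n_{l+1}}((1-\eta)v_*)$. This is the Ornstein–Uhlenbeck semigroup at the time $t$ given by $e^{-2t}=\eta$. In every dimension, this semigroup contracts the divergence from its invariant law by the factor $e^{-2t}$ (Bakry et al., 2014, Chapter 5). ∎

At constant width $n$, the whole layer is thus close to Gaussian after $O(\log n)$ layers, and the error tends to $0$ with depth.

## 5 Discussion

**Several inputs.** Theorem 3 describes one input at a time, and does not make the correlation map of the EOC theory exact. Joint Gaussianity over all inputs is in fact impossible for bounded odd $\phi$.

To see this, let $\mathbf Z_a,\mathbf Z_b\sim\mathcal N_n(v)$ be independent, as they are for two orthogonal inputs when $\sigma_b=0$. Suppose that (3) holds and that $\mathbf M\phi(\mathbf Z_a)$ and $\mathbf M\phi(\mathbf Z_b)$ are jointly Gaussian. They are uncorrelated, hence independent. They are also i.i.d. given $\mathbf M$, so $\mathbb E[F(\mathbf M\phi(\mathbf Z_a))\mid\mathbf M]$ has zero variance for every bounded $F$. The conditional law of $\mathbf M\phi(\mathbf Z_a)$ is then $\mathcal N_{n'}(\tau)$, although its support is bounded.

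**Other activation functions.** Total positivity is a sufficient condition. We do not have a description of all functions $\phi$ for which (2) is solvable at every variance.

**Consequences for training.** Our results concern initialization only, and we report no experiments. They do make a controlled comparison possible. One can now train two tanh networks with the same widths and the same $(\sigma_w,\sigma_b)$, only one of which starts with exactly Gaussian pre-activations.

**Myth or reality?** For the two reference activation functions of the EOC literature, the answer is complete. With tanh, the hypothesis (1) can be realized exactly if and only if the widths do not increase after the first layer. With ReLU, it cannot be realized at constant width by any law on the weight matrices.

## Appendix A. Constraints on a Gaussian-preserving layer

*Proof of Proposition 2.*

**Item 1.** Choose $K>0$ such that $\mathbb P(\|\mathbf M\|\le K)\ge1/2$. For small $\varepsilon$,
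$$
\mathbb P(\|\mathbf M\phi(\mathbf Z)\|\le\varepsilon)\ge\tfrac12\,\mathbb P\big(\|\mathbf Z\|\le\varepsilon/(KC)\big)\ge c\,\varepsilon^n,\qquad c>0 .
$$
For a centered Gaussian vector whose covariance has rank $p$, this probability is $O(\varepsilon^p)$. So any centered Gaussian vector of the form $\mathbf M\phi(\mathbf Z)$ has covariance of rank at most $n$. In particular $n'\le n$.

**Item 2.** Write $Y=\phi(Z_1)$. We may assume that $\mathbb EY^2<\infty$. By (3), $\mathbb E\exp(\lambda\|\mathbf M\phi(\mathbf Z)\|^2)$ is finite for $0<\lambda<1/(2\tau)$. Hence, for almost every $\mathbf M$, the conditional expectation given $\mathbf M$ is finite for all such rational $\lambda$.

Fix such an $\mathbf M$ and a nonzero $\mathbf u\in\{0,1\}^n$. As $t\to\infty$, we have $\phi(\mathbf z)=\kappa t\mathbf u+o(t)$ uniformly on the cube $t\mathbf u+[0,1]^n$. This cube has probability $\exp(-t^2\|\mathbf u\|^2/(2v)+O(t))$. Its contribution to the conditional expectation must stay bounded, so $\lambda\kappa^2\|\mathbf M\mathbf u\|^2\le\|\mathbf u\|^2/(2v)$. Letting $\lambda\to1/(2\tau)$ gives
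$$
\|\mathbf M\mathbf u\|^2\le\frac{\tau}{\kappa^2v}\|\mathbf u\|^2 .
$$
Applying this to the basis vectors $\mathbf e_j$ and to $\mathbf 1=(1,\dots,1)$, we obtain
$$
n'\tau=\mathbb E\|\mathbf M\phi(\mathbf Z)\|^2=\operatorname{Var}(Y)\sum_j\mathbb E\|\mathbf M\mathbf e_j\|^2+(\mathbb EY)^2\,\mathbb E\|\mathbf M\mathbf 1\|^2\le\frac{n\tau}{\kappa^2v}\,\mathbb EY^2 .
$$

**Item 3.** The vectors $\mathbf M_{\cdot j}\phi(Z_j)$ are independent and symmetric, and their sum is Gaussian. By Cramér's decomposition theorem, each is a centered Gaussian vector. The argument of item 1, with $n=1$, shows that its covariance has rank at most one. Write this covariance as $\tau\,\mathbf o_j\mathbf o_j^\top$, so that $\sum_j\mathbf o_j\mathbf o_j^\top=\mathbf I$.

Since $\phi(Z_j)\ne0$ almost surely, $\mathbf M_{\cdot j}=\sqrt\tau\,\mathbf o_jD_j$ for a scalar variable $D_j$. If $\mathbf o_j\ne0$, then $D_j\phi(Z_j)\sim\mathcal N(0,1)$. Take for $\mathbf O$ the matrix with columns $\mathbf o_j$. ∎

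## Appendix B. A criterion for total positivity

*Proof of Proposition 3.* We use three standard facts.

- A product of TP matrices is TP, by the Cauchy–Binet formula. Every row below has finitely many nonzero entries, so the products are well defined.
- For $P=\sum_kp_kt^k\in\mathcal P$, the lower triangular Toeplitz matrix $(p_{k-j})$ is TP (Aissen et al., 1952).
- Let $\Sigma=\operatorname{diag}((-1)^k)$. If $A$ is TP, lower triangular and invertible, then $\Sigma A^{-1}\Sigma$ is TP. This follows from Jacobi's formula for the minors of an inverse, applied to the leading principal submatrices.

For a series of the form $h(y)=y\,w(y^d)$, set $A^{(d)}(h)=(A_{dk+1,dj+1}(h))_{k,j\ge0}$. It suffices to show that $A^{(d)}(g)$ is TP. Indeed, for $d=1$ this is the whole matrix $A(g)$. For $d=2$, it is the matrix of odd columns with its zero even rows removed.

**Step 1.** *If $h(y)=\int_0^yP(t^d)\,\mathrm dt$ with $P\in\mathcal P$, then $A^{(d)}(h)$ is TP.*

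Let $Kf(y)=\int_0^yP(t^d)f(t)\,\mathrm dt$, so that $K^j1=h^j/j!$. For each integer $e\ge0$, the matrix of $K$ from the basis $(y^{dk+e})_{k\ge0}$ to the basis $(y^{dk+e+1})_{k\ge0}$ is a positive diagonal matrix times the Toeplitz matrix of $P$. It is therefore TP. The matrix of $K^d$ in the basis $(y^{dk})_{k\ge0}$ is a product of $d$ such matrices with a zero row added on top, so it is TP too.

Let $Q_N$ be the matrix with columns $1,K^d1,\dots,K^{dN}1$ in this basis. Then $Q_{N+1}$ is obtained by adding the column $(1,0,0,\dots)^\top$ to the left of $K^dQ_N$. Adding this column preserves total positivity, as one sees by expanding minors along it. By induction, every $Q_N$ is TP. Hence so is $KQ_N$, whose columns are the series $h^{dj+1}/(dj+1)!$ for $0\le j\le N$.

**Step 2.** If $1/\phi'=P(\phi^d)$, then $g'(y)=P(y^d)$, and Step 1 applies to $g$.

If $1/\phi'(x)=P(x^d)$, set $\tilde P(t)=1/P(-t)$, which belongs to $\mathcal P$. Write $h(y)=\int_0^y\tilde P(t^d)\,\mathrm dt=y\,w(y^d)$. Then $\phi(x)=x\,w(-x^d)$ for small $x>0$, so $A^{(d)}(\phi)=\Sigma A^{(d)}(h)\Sigma$. Inverse series have inverse matrices. Therefore $A^{(d)}(g)=\Sigma A^{(d)}(h)^{-1}\Sigma$, which is TP.

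**Step 3.** Rescaling $\phi$ multiplies the rows and columns of $A(g)$ by positive numbers. For compositions, the inverse of $\phi_2\circ\phi_1$ is $g_1\circ g_2$. If $\phi_1$ is analytic on $\mathbb R$, then $g_1$ is an odd series. For odd $j$, this gives
$$
A_{k,j}(g_1\circ g_2)=\sum_{i\text{ odd}}A_{k,i}(g_2)\,A_{i,j}(g_1),
$$
which is a product of TP matrices. ∎

## Appendix C. Zeros of the Mellin transform

The *Laguerre–Pólya class* consists of the entire functions
$$
C\,s^p\,e^{-as-bs^2}\prod_k(1+s/\rho_k)\,e^{-s/\rho_k},
$$
where $C,a,\rho_k$ are real, $p\ge0$ is an integer, $b\ge0$ and $\sum_k\rho_k^{-2}<\infty$. The product may be finite or empty. We use the theorem of Laguerre and Pólya (Hirschman and Widder, 1955, Chapter III), which has two parts. Every function of this class is a locally uniform limit of real polynomials with only real zeros. Conversely, if such polynomials converge uniformly on a disc centered at $0$, to a limit equal to $1$ at $0$, then this limit extends to a function of the class.

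*Proof of Theorem 2.* The series $g$ has nonnegative coefficients and is not linear. Thus $g(y)\ge cy^k$ for some $c>0$ and $k\ge2$, and so $\phi(x)=o(x)$ at infinity. Also $\phi(x)\sim\phi'(0)x$ at $0$. It follows that $\Xi$ is holomorphic on $\operatorname{Re}s>-1$.

**Approximation.** Keep the notations of Section 3.4, and set $\Xi_m(s)=\mathbb E\,Y_m^s/\mathbb E|G|^s$. By (7),
$$
\Xi_m(s)=\sqrt\pi\,\Big(\frac{\phi(r_m)}{\sqrt2}\Big)^{s}\frac{H(s)}{\Gamma(\frac{s+1}2)\prod_{i=1}^m(s+k_i)} .
$$
Since $g$ is odd, $c_k=0$ for even $k$. So the $k_i$ are odd, and $d_k$ can be nonzero only at odd integers different from the $k_i$.

Let $\Xi_{m,N}$ be obtained by replacing $H$ with $H_N(s)=\sum_{k\le N}d_k/(s+k)$. The rational function $H_N$ has only real zeros, because
$$
\operatorname{Im}H_N(s)=-\operatorname{Im}(s)\sum_{k\le N}\frac{d_k}{|s+k|^2}.
$$
The poles of $H_N(s)/\prod_i(s+k_i)$ are simple and lie at negative odd integers. The function $1/\Gamma(\frac{s+1}2)$ vanishes at each of these points and belongs to the Laguerre–Pólya class. Hence $\Xi_{m,N}$ belongs to the class.

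**Passing to the limit.** On the disc $|s|\le1/2$, we have $\Xi_{m,N}\to\Xi_m$ uniformly as $N\to\infty$. The densities of the $X_m$ converge pointwise and are bounded by a constant times $e^{-x^2/(2v)}$. On the same disc, $|\phi(x)^s|\le\phi(x)^{1/2}+\phi(x)^{-1/2}$ for $x>0$. Dominated convergence shows that $\Xi_m\to\Xi$ uniformly there. Since $\Xi(0)=1$, the function $\Xi$ extends to a member of the class, with $p=0$.

**Identifying the parameters.** The function $\Xi$ is positive on $(-1,\infty)$. As $s\downarrow-1$, it tends to the ratio of the densities of $Y$ and $|G|$ at $0$, which is $1/(\sqrt v\,\phi'(0))>0$. Therefore all $\rho_k$ exceed $1$.

For $s\ge1$, the product formula gives $\Xi(s)\le e^{-as-bs^2}$. On the other hand, $\Xi(s)\ge(\mathbb EY)^s/\mathbb E|G|^s$, which is $e^{-O(s\log s)}$ as $s\to\infty$. So $b=0$.

By (8), $\log|D|$ has characteristic function $1/\Xi(iu)$. As $\mathbb E\,e^{iu(1-\xi_k)/\rho}=e^{iu/\rho}/(1+iu/\rho)$, this proves (9), where the series converges in $L^2$.

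If there were only finitely many $\rho_k$, then $D$ would be bounded. Since $\phi(x)=o(x)$, we would get $\mathbb E\exp(\lambda D^2\phi(\sqrt vG)^2)<\infty$ for all $\lambda$, contradicting (2). So the sequence is infinite.

**Inversion.** For $c<\rho_1$,
$$
\frac1{|\Xi(-c+iu)|}=\frac1{\Xi(-c)}\prod_k\Big(1+\frac{u^2}{(\rho_k-c)^2}\Big)^{-1/2},
$$
which is integrable in $u$. Mellin inversion with $c=0$ gives the stated density. Moving the line of integration to $\operatorname{Re}s=-c$, with $1<c<\rho_1$, shows that this density is $O(t^{c-1})$ as $t\to0$. ∎

## Appendix D. The sine and the hard tanh

*Proof of Proposition 5.*

**Sine.** The density of $\sqrt vG$ modulo $\pi$ is $\pi^{-1}\sum_{k\in\mathbb Z}e^{-2vk^2+2ikx}$. By Jacobi's triple product, it is proportional to $\prod_{k\ge1}(1-\beta_k\sin^2x)$, where $\beta_k=\cosh^{-2}((2k-1)v)$. Hence the density of $V=|\sin(\sqrt vG)|$ on $(0,1)$ is proportional to
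$$
\frac{\prod_k(1-\beta_kt^2)}{\sqrt{1-t^2}}=\exp\bigg(\sum_{j\ge1}\frac{t^{2j}}j\Big(\frac12-\sum_k\beta_k^j\Big)\bigg).
$$
For $v\ge1$, we have $\sum_k\beta_k\le\cosh^{-2}(1)+4e^{-6}/(1-e^{-4})<1/2$. The Taylor coefficients of this density are then nonnegative, so $\mathbb E\,V^s$ has the form of the function $H$ in Lemma 3. That lemma provides a variable $T$ with $\mathbb E(TV)^s=1/(s+1)$, which means that $TV$ is uniform on $[0,1]$. By (4), which also holds for $m=0$, we get $|G|\overset d=\chi_3\,T\,V$. Attaching an independent uniform sign to $\chi_3T$ solves (2).

**Hard tanh.** Let $c=v^{-1/2}$, so that $|\phi(\sqrt vG)|=\min(|G|,c)/c$. If (2) has a solution, then (8) at $u=1$ shows that
$$
\zeta_c:=\frac{\mathbb E\min(|G|,c)^{i}}{\mathbb E|G|^{i}}=1-\omega\int_c^\infty x^{i-1}\,\mathbb P(|G|>x)\,\mathrm dx,\qquad \omega:=\frac{i}{\mathbb E|G|^i},
$$
has modulus at least $1$.

Let $\delta_c=\int_c^\infty x^{-1}\mathbb P(|G|>x)\,\mathrm dx$, which is positive and tends to $0$ as $c\to\infty$. Because the tail is Gaussian, the range $x>(1+\varepsilon)c$ contributes $o(\delta_c)$ to this integral, for every $\varepsilon>0$. Therefore $\zeta_c=1-\omega c^i\delta_c(1+o(1))$. There are arbitrarily large $c$ for which $\omega c^i$ is real and positive. For all large such $c$, we have $|\zeta_c|<1$, and (2) has no solution. ∎
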